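# Exact Ranges of Decay Rates in Opinion Dynamics with Fixed Symmetric Strengths and Switching Signs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study signed Laplacian flows whose interaction strengths are fixed, symmetric and connected, while the sign of each directed edge may switch arbitrarily. The unsigned flow is then always the same, and we ask which decay rates the signed flow can have. For every such network and every $k$, we determine the infimum and the supremum of the $k$th decay rate. Both are extrema of averaged eigenvalues over finitely many fixed signed Laplacians, and a diagonal dominance test decides which eigenvalues are averaged. Periodic switching attains every value strictly between them. The infimum is within a factor $4$ of an explicit average of unsigned Laplacian eigenvalues, and the supremum is within a factor $7$ of an explicit average of degrees. For $k\ge2$, switching signs can slow the $k$th mode of such a network by a factor of at most $2k$, and this constant is best possible.

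## I. Introduction

Networks with both friendly and hostile relations are commonly modeled by the signed Laplacian flow of Altafini [1]. Each agent moves toward the opinions of its friends and toward the opposites of the opinions of its opponents. An interaction therefore has a strength and a sign. Erasing the signs gives a conventional consensus network, whose speed is well understood. It is natural to ask how much of the speed of the signed network is already decided by the strengths.

For switching signed networks, the limiting behavior has been studied by lifting [2] and through modulus consensus [3]. Conditions for exponential convergence, with a bound on its rate, are given in [4]. Meng, Meng and Hong [5] write the signed state transition matrix as a difference $\Phi=\Phi_{\rm even}-\Phi_{\rm odd}$ of two nonnegative matrices, whose sum is the unsigned state transition matrix. The resulting entrywise domination compares the largest singular values of the two flows, but does not order the others. For a fixed symmetric operator, higher eigenvalues have been compared through semigroup domination [6], products of eigenfunctions [7] and threshold ranks [8], [9]. These comparisons do not treat switching.

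In this paper we fix the sum $\Phi_{\rm even}+\Phi_{\rm odd}$ and ask how fast each singular value of the difference can decay. Specifically, the strengths form a constant symmetric matrix with a connected graph. The signs switch freely and, as in [5], digon sign-symmetry is not required. Under these assumptions we prove the following.

1. The $k$th decay rate ranges over an interval whose endpoints are given by the finite formulas (6) and (7). The corresponding bounds on $\Phi$ hold at every time, with no prefactor (Theorems 1 and 2). For $k=1$, this gives the optimal rate of neutralization.
2. The unsigned network determines both endpoints up to universal factors (Theorem 3).
3. For $k\geq2$, the $k$th decay rate is at least $1/(2k)$ times its unsigned counterpart, and no larger constant is valid (Theorem 4).

Several of our tools come from other subjects. Indefinite quadratic forms were used to bound sums of Lyapunov exponents in [10], and the trace principle in Lemma 1 is from [11]. That exponents can be mixed when no dominated splitting separates them is a known principle [12], [13]. Lemmas 5 and 7 are elementary versions of arguments from the theory of matrix semigroups [14]. Our contribution is to locate exactly where mixing is possible in a signed network, and to show that the mixing construction meets the quadratic bound. To our knowledge, these ranges have not been determined before.

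Section II introduces the model and the two formulas. Section III proves the bounds, and Section IV shows that they are exact. Section V compares them with the conventional network, and Section VI concludes.

*Notations:* Let $\mathcal I_n=\{1,\dots,n\}$, and let $E_{ij}$ be the matrix units. For matrices, $|\cdot|$ and $\le$ are entrywise, while $\preceq$ is the semidefinite order. Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_n$. If $M$ has real spectrum, its eigenvalues are $\lambda_1(M)\le\dots\le\lambda_n(M)$. For $0\le m\le n$, put $J_m=\operatorname{diag}\{-I_m,I_{n-m}\}$. Standard matrix theorems are used as in [15].

## II. Preliminaries of Signed Digraphs

### A. Fixed Topology

The following is assumed throughout.

**Assumption 1.** The strength matrix $W=[w_{ij}]\in\mathbb R^{n\times n}$, $n\ge2$, is symmetric and nonnegative, has zero diagonal, and has a connected graph.

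Label the nodes so that the degrees $d_i=\sum_jw_{ij}$ satisfy $d_1\le\dots\le d_n$. Put $\Delta=\operatorname{diag}\{d_1,\dots,d_n\}$ and $\mathcal L=\Delta-W$.

A *signing* is a real matrix $\mathcal A$ with $|\mathcal A|=W$. It need not be symmetric, and its Laplacian is $\Delta-\mathcal A$. The convex hull of the signings is $\mathcal B=\{B:|B|\le W\}$. Let $\mathcal C$ be the set of symmetric signings. Its convex hull $\mathcal B_s$ consists of the symmetric members of $\mathcal B$.

For symmetric $C$ and real $\theta$, define
$$
H_m(\theta,C)=J_m(\Delta-\theta I)-C=J_m(\Delta-J_mC-\theta I).
$$
We call $m\in\{0,\dots,n\}$ a *gap index*, with *level* $c\in\mathbb R$, if
$$
H_m(c,W)\succeq0. \tag{1}
$$
Both $0$ and $n$ are gap indices, as is seen by taking $|c|$ large. Since $W$ has no zero row, (1) forces $J_m(\Delta-cI)\succ0$. In particular, $d_m<c<d_{m+1}$ when $0<m<n$.

Condition (1) is the scaled diagonal dominance test behind minimal Gershgorin sets [16]. It can be checked by maximizing the concave function $c\mapsto\lambda_1(H_m(c,W))$.

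**Lemma 1.** Let $C$ be symmetric and $H_m(c,C)\succ0$. Then $\Delta-J_mC$ has real eigenvalues
$$
\theta_1\le\dots\le\theta_m<c<\theta_{m+1}\le\dots\le\theta_n,
$$
and some invertible $V$ satisfies
$$
V^{\rm T}J_mV=J_m,\qquad V^{\rm T}H_m(\theta,C)V=J_m\operatorname{diag}\{\theta_i-\theta\}\quad\forall\theta\in\mathbb R. \tag{2}
$$
Moreover, for $m<k\le n$,
$$
\sum_{j=m+1}^k\theta_j=\min\left\{\operatorname{tr}X^{\rm T}H_m(0,C)X:\ X^{\rm T}J_mX=I_{k-m}\right\}. \tag{3}
$$

*Proof:* Diagonalize $H_m(c,C)$ and $J_m$ by a common congruence. By Sylvester's law of inertia, the columns of $V$ can be scaled and ordered so that $V^{\rm T}J_mV=J_m$. Write the positive diagonal matrix $V^{\rm T}H_m(c,C)V$ as $J_m\operatorname{diag}\{\theta_i-c\}$, and sort each of its two blocks. This gives (2) and $V^{-1}(\Delta-J_mC)V=\operatorname{diag}\{\theta_i\}$.

For $X$ as in (3), let $X_1$ consist of the first $m$ rows of $V^{-1}X$ and $X_2$ of the remaining rows. Then $X_2^{\rm T}X_2=I+X_1^{\rm T}X_1$. The polar decomposition $X_2=UP$ thus has $U^{\rm T}U=I$ and $P^2\succeq I$. With $\Theta=\operatorname{diag}\{\theta_j-c:j>m\}\succ0$, Ky Fan's principle gives
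$$
\operatorname{tr}X^{\rm T}H_m(c,C)X\ge\operatorname{tr}(P^2U^{\rm T}\Theta U)\ge\operatorname{tr}U^{\rm T}\Theta U\ge\sum_{j=m+1}^k(\theta_j-c).
$$
Adding $(k-m)c$ gives the lower bound in (3). Columns $m+1,\dots,k$ of $V$ attain it. ∎

**Lemma 2.** Let $m$ be a gap index with level $c$, and let $C\in\mathcal B_s$. Then $H_m(c,C)\succeq0$, and $H_m(c,sC)\succ0$ for $0\le s<1$. The eigenvalues of $\Delta-J_mC$ are real. The first $m$ are at most $c$ and the others are at least $c$. If $m<k\le n$ and $X^{\rm T}J_mX=I_{k-m}$, then
$$
\operatorname{tr}X^{\rm T}H_m(0,C)X\ \ge\sum_{j=m+1}^k\lambda_j(\Delta-J_mC)\ \ge\ (k-m)\beta_{m,k}, \tag{4}
$$
where
$$
\beta_{m,k}=\min_{C'\in\mathcal C}\frac1{k-m}\sum_{j=m+1}^k\lambda_j(\Delta-J_mC'). \tag{5}
$$

*Proof:* We have $x^{\rm T}H_m(c,C)x\ge|x|^{\rm T}H_m(c,W)|x|\ge0$. Hence
$$
H_m(c,sC)=(1-s)J_m(\Delta-cI)+sH_m(c,C)\succ0 .
$$
Apply Lemma 1 to $sC$ and let $s\uparrow1$. This proves the claims about the eigenvalues and the first inequality in (4).

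By (3), the sum in (4), evaluated at $sC$, is a minimum of affine functions of $C$. It is therefore concave on $\mathcal B_s$, and so is its limit as $s\uparrow1$. Its minimum over $\mathcal B_s$ is attained in $\mathcal C$, which proves the second inequality. ∎

Given $k\in\mathcal I_n$, let $p$ and $q$ always denote the consecutive gap indices with $p<k\le q$. Define
$$
\gamma_k^-=\min_{C\in\mathcal C}\ \frac1{k-p}\sum_{j=p+1}^k\lambda_j(\Delta-J_pC), \tag{6}
$$
$$
\gamma_k^+=\max_{C\in\mathcal C}\ \frac1{q-k+1}\sum_{j=k}^q\lambda_j(\Delta-J_qC). \tag{7}
$$
For $C\in\mathcal C$, the matrix $J_mC$ is itself a signing. Its digons are sign-unsymmetric exactly across the cut between the $m$ nodes of lowest degree and the other nodes.

### B. Switching Topologies

A *signal* is a piecewise constant function $\mathcal A(t)$, $t\ge t_0$, whose values are signings and which switches finitely often on bounded intervals. Let $\Phi(t,t_0)$ be the state transition matrix of
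$$
\dot x(t)=-[\Delta-\mathcal A(t)]x(t). \tag{8}
$$
The associated unsigned transition matrix is $e^{-(t-t_0)\mathcal L}$ for every signal. The *$k$th decay rate* is
$$
\gamma_k=\liminf_{t\to\infty}\ \frac{-\ln\sigma_k(\Phi(t,t_0))}{t-t_0}.
$$
Thus $\gamma_1$ is the rate of neutralization. In general, $\gamma_k$ is the rate at which $\Phi(t,t_0)$ approaches the set of matrices of rank less than $k$.

A signal is simultaneously structurally balanced [5] if $D\mathcal A(t)D\equiv W$ for a constant diagonal sign matrix $D$. In that case $\gamma_k=\lambda_k(\mathcal L)$.

Yamamoto's theorem [17] states that $\sigma_k(M^N)^{1/N}$ converges to the $k$th largest eigenvalue modulus of $M$. For a signal of period $T$, the rates are therefore the numbers $-T^{-1}\ln|\mu|$, in increasing order, where $\mu$ runs over the eigenvalues of $\Phi(t_0+T,t_0)$. Periodic signals satisfy the dwell time and recurrence assumptions of [5].

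## III. Bounds on the State Transition Matrix: An Indefinite Volume Approach

Each gap index provides a quadratic form that, after exponential rescaling, is monotone for all signals. We measure volumes with this form. Lemmas 1–3 do not use the fact that the $d_i$ are the row sums of $W$, so they hold for every real diagonal $\Delta$ with nondecreasing entries.

**Lemma 3.** If $m<k$ is a gap index, then every signal satisfies
$$
\sigma_k(\Phi(t,t_0))\le e^{-\beta_{m,k}(t-t_0)},\qquad\forall t\ge t_0 .
$$

*Proof:* Write $J=J_m$, $r=k-m$ and $\beta=\beta_{m,k}$, and let $c$ be a level for $m$. Since $W$ is symmetric, the matrix $C(\tau)=\frac12[J\mathcal A(\tau)+\mathcal A(\tau)^{\rm T}J]$ belongs to $\mathcal B_s$. Between switchings, solutions of (8) satisfy
$$
\frac{d}{d\tau}\left(e^{2c\tau}x^{\rm T}Jx\right)=-2e^{2c\tau}x^{\rm T}H_m(c,C(\tau))x\le0. \tag{9}
$$

Fix $t$, and restrict $\Phi(t_0,t)=\Phi(t,t_0)^{-1}$ to the subspace $\mathcal E=\{x:x_1=\dots=x_m=0\}$. Let $s_1\le\dots\le s_{n-m}$ be the singular values of this restriction. Let the columns of $X(t)$ be orthonormal right singular vectors in $\mathcal E$ for $s_1,\dots,s_r$. Put
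$$
X(\tau)=\Phi(\tau,t)X(t),\qquad G(\tau)=X(\tau)^{\rm T}JX(\tau).
$$
Then $G(t)=I$, and (9) shows that $G(\tau)\succ0$ for $t_0\le\tau\le t$. Applying (4) to $XG^{-1/2}$ gives
$$
\frac d{d\tau}\ln\det G=-2\operatorname{tr}\left(G^{-1/2}X^{\rm T}H_m(0,C(\tau))XG^{-1/2}\right)\le-2r\beta .
$$
Since $X^{\rm T}X\succeq G$, it follows that
$$
s_r^{2r}\ge(s_1\cdots s_r)^2=\det\left(X(t_0)^{\rm T}X(t_0)\right)\ge\det G(t_0)\ge e^{2r\beta(t-t_0)}.
$$
So $\Phi(t_0,t)$ expands by at least $e^{\beta(t-t_0)}$ on a subspace of dimension $n-m-r+1=n-k+1$. On the image of that subspace, $\Phi(t,t_0)$ has norm at most $e^{-\beta(t-t_0)}$. The Courant–Fischer theorem completes the proof. ∎

Applying the same estimate to the adjoint system gives a two-sided bound.

**Theorem 1.** Under Assumption 1, every signal and every $k\in\mathcal I_n$ satisfy
$$
e^{-\gamma_k^+(t-t_0)}\le\sigma_k(\Phi(t,t_0))\le e^{-\gamma_k^-(t-t_0)},\qquad\forall t\ge t_0 .
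$$
In particular, $\gamma_k^-\le\gamma_k\le\gamma_k^+$.

*Proof:* The upper bound is Lemma 3 with $m=p$.

For the lower bound, let $R$ be the permutation matrix that reverses the order of the nodes. Then $\Phi'=R\Phi^{-\rm T}R$ is the transition matrix of (8) with the data
$$
\Delta'=-R\Delta R,\qquad W'=RWR,\qquad\mathcal A'(t)=-R\mathcal A(t)^{\rm T}R .
$$
Since $RJ_qR=-J_{n-q}$, the index $n-q$ is a gap index for these data, and
$$
\Delta'-J_{n-q}RCR=-R(\Delta-J_qC)R .
$$
Hence $\beta'_{n-q,\,n+1-k}=-\gamma_k^+$. Lemma 3 now gives
$$
1/\sigma_k(\Phi)=\sigma_{n+1-k}(\Phi')\le e^{\gamma_k^+(t-t_0)}.\qquad∎
$$

**Remark 1.** If $0<m<n$ is a gap index with level $c$, then Lemma 2 and Theorem 1 give $\gamma_m\le c\le\gamma_{m+1}$ for every signal. No switching can move a rate across this level. We show next that rates can be averaged between consecutive gap indices.

## IV. Attainment of the Bounds by Periodic Switching

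It is convenient to allow all matrices in $\mathcal B$ at first. For $T>0$, let $\mathcal R(T)$ be the set of finite products
$$
e^{-\tau_l(\Delta-B_l)}\cdots e^{-\tau_1(\Delta-B_1)},\qquad B_i\in\mathcal B,\quad\tau_i>0,\quad\textstyle\sum_i\tau_i=T .
$$
These matrices all have determinant $e^{-T\operatorname{tr}\Delta}$. The *rates* of $M\in\mathcal R(T)$ are the numbers $-T^{-1}\ln|\mu|$, for the eigenvalues $\mu$ of $M$, in increasing order.

Let $\mathcal O(T)$ be the interior of $\mathcal R(T)$ relative to the set of matrices with that determinant, and put $\mathcal O=\bigcup_{T>0}\mathcal O(T)$. Multiplication on either side by a member of $\mathcal R(T')$ maps $\mathcal O(T)$ into $\mathcal O(T+T')$. Perturbations of members of $\mathcal O$ are always rescaled to preserve the determinant, so small perturbations stay in $\mathcal O$.

**Lemma 4.** For every $T>0$, $e^{-T\Delta}\in\mathcal O(T)$.

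*Proof:* See the Appendix. ∎

We shall use the following observation twice.

**(P)** Every member of $\mathcal O$ has arbitrarily small perturbations whose eigenvalues are distinct and have arguments in $\pi\mathbb Q$. A suitable power of such a perturbation lies in $\mathcal O$, has the same rates as the perturbation, and is diagonalizable with positive eigenvalues.

To obtain the perturbation, first make the eigenvalues distinct, and then adjust the rotation angles in the real canonical form.

Call a matrix $h$ *simple* if it has $n$ distinct positive eigenvalues. Let $\ell_i(h)$ denote the eigenline of its $i$th largest eigenvalue.

**Lemma 5.** If $h,h'\in\mathcal O$ are simple, then some $g\in\mathcal O$ satisfies $g\,\ell_i(h)=\ell_i(h')$ for all $i\in\mathcal I_n$.

*Proof:* Write $h=V\Lambda V^{-1}$ and $h'=V'\Lambda'V'^{-1}$, where $\Lambda$ and $\Lambda'$ are diagonal with decreasing entries. Choose $M\in\mathcal O$ such that all leading principal minors of $V'^{-1}MV$ are nonzero. Then $V'^{-1}MV=LDU$, with $L$ unit lower triangular, $D$ invertible and diagonal, and $U$ unit upper triangular. We have
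$$
h'^NMh^N=V'L_N\,\Lambda'^ND\Lambda^N\,U_NV^{-1},
$$
where $L_N=\Lambda'^NL\Lambda'^{-N}$ and $U_N=\Lambda^{-N}U\Lambda^N$. Both have determinant one and tend to $I$.

For large $N$, the matrices $h'V'L_N^{-1}V'^{-1}$ and $VU_N^{-1}V^{-1}h$ therefore belong to $\mathcal O$. So does
$$
g=\left(h'V'L_N^{-1}V'^{-1}\right)h'^NMh^N\left(VU_N^{-1}V^{-1}h\right)=V'\Lambda'^{N+1}D\Lambda^{N+1}V^{-1},
$$
which maps the eigenlines as required. ∎

The next lemma connects this construction with (1). When the test fails, two neighboring rates can be made to coincide.

**Lemma 6.** If $j\in\mathcal I_{n-1}$ is not a gap index, then $\mathcal O$ contains a diagonalizable matrix with positive eigenvalues whose $j$th and $(j+1)$th largest eigenvalues are equal.

*Proof:* If $d_j=d_{j+1}$, take $e^{-\Delta}$. Suppose that $d_j<d_{j+1}$, and put
$$
\phi(s,c)=\lambda_1(H_j(c,sW)),\qquad L_s=\Delta-sJ_jW .
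$$
The set $\{(s,c):s\ge0,\ \phi(s,c)\ge0\}$ is closed and convex, and its points satisfy $d_j\le c\le d_{j+1}$. It contains points with every sufficiently small $s\geq0$, but none with $s=1$. It therefore has a point $(s_*,c_*)$ with largest first coordinate, and $0<s_*<1$. Maximality gives $\phi(s_*,c)\le0$ for all $c$, with equality at $c_*$.

By the Perron–Frobenius theorem, the smallest eigenvalue of $H_j(c_*,s_*W)$ is simple and has a positive unit eigenvector $v_1$. Let $\eta_i>0$, $i\ge2$, be the other eigenvalues, with orthonormal eigenvectors $v_i$. The second-order perturbation formula for a simple eigenvalue gives
$$
\frac{\partial^2\phi}{\partial c^2}(s_*,c_*)=-2\sum_{i\ge2}\frac{(v_i^{\rm T}J_jv_1)^2}{\eta_i}<0,
$$
because $J_jv_1$ is not parallel to $v_1$. Thus $c_*$ is a zero of order exactly two of $c\mapsto\det H_j(c,s_*W)$. Equivalently, it is an eigenvalue of $L_{s_*}$ of algebraic multiplicity two.

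We next locate this eigenvalue in the spectrum. For $0\le s<s_*$, we have $H_j(c_*,sW)\succ0$, as in Lemma 2. By Lemma 1, $L_s$ has $j$ eigenvalues below $c_*$ and $n-j$ above it. For each small $\delta>0$, $\phi(s_*,c_*\pm\delta)<0$. Hence $\phi(s,\cdot)$ vanishes in both $(c_*-\delta,c_*)$ and $(c_*,c_*+\delta)$ when $s<s_*$ is close to $s_*$. These zeros are eigenvalues of $L_s$, so
$$
\lambda_j(L_{s_*})=\lambda_{j+1}(L_{s_*})=c_* .
$$

Now take $s\in(s_*,1)$ close to $s_*$. Exactly two eigenvalues of $L_s$ lie near $c_*$. They are not real, since for real $c$ near $c_*$ the matrix $H_j(c,sW)$ has one negative and $n-1$ positive eigenvalues.

For a small $\tau>0$, the matrix $e^{-\tau L_s}\in\mathcal R(\tau)$ therefore has a nonreal conjugate pair of eigenvalues, together with $j-1$ eigenvalues of larger modulus and $n-j-1$ of smaller modulus. This is an open condition. For small $T$ it also holds for $e^{-T\Delta}e^{-\tau L_s}$, which lies in $\mathcal O$ by Lemma 4. Applying (P) finishes the proof. ∎

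**Lemma 7.** Let $h\in\mathcal O$ be simple, and let $\omega$ be a permutation of $\mathcal I_n$ that fixes every index outside $\{p+1,\dots,q\}$. Then some $g\in\mathcal O$ satisfies $g\,\ell_i(h)=\ell_{\omega(i)}(h)$ for all $i$.

*Proof:* The permutations that can be realized are closed under composition, and $h$ realizes the identity. It thus suffices to treat the transposition $\omega$ of $j$ and $j+1$, where $p<j<q$.

Fix an eigenbasis of the matrix from Lemma 6. Perturb its eigenvalues slightly to make them distinct, obtaining a simple $h_1\in\mathcal O$. Exchanging the $j$th and $(j+1)$th perturbed eigenvalues gives a simple $h_2\in\mathcal O$ with $\ell_i(h_1)=\ell_{\omega(i)}(h_2)$. By Lemma 5, choose $g_1,g_2\in\mathcal O$ with $g_1\ell_i(h)=\ell_i(h_1)$ and $g_2\ell_i(h_2)=\ell_i(h)$ for all $i$. Take $g=g_2g_1$. ∎

We can now show that neither bound in Theorem 1 can be improved.

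**Theorem 2.** Under Assumption 1, for every $k\in\mathcal I_n$, the values of $\gamma_k$ produced by periodic signals form an interval with closure $[\gamma_k^-,\gamma_k^+]$. Consequently, over all signals,
$$
\inf\gamma_k=\gamma_k^-,\qquad\sup\gamma_k=\gamma_k^+ .
$$

*Proof:* Let $B\in\mathcal B$ be such that $\Delta-B$ has real spectrum, and let $p<a\le k\le b\le q$. We claim that periodic signals can bring $\gamma_k$ arbitrarily close to
$$
\frac1{b-a+1}\sum_{j=a}^b\lambda_j(\Delta-B). \tag{10}
$$

Fix $\varepsilon>0$. For small $\tau$, the rates of $e^{-\tau\Delta}e^{-(\Delta-B)}\in\mathcal O(1+\tau)$ are close to the eigenvalues of $\Delta-B$. By (P) and one further perturbation, there is a simple $h\in\mathcal O(T)$, for some $T$, whose rates $\rho_1<\dots<\rho_n$ satisfy $|\rho_j-\lambda_j(\Delta-B)|<\varepsilon$.

By Lemma 7, some $g\in\mathcal O(T')$ permutes $\ell_a(h),\dots,\ell_b(h)$ in one cycle and fixes the other eigenlines. Let $\bar\rho$ be the mean of $\rho_a,\dots,\rho_b$. In the eigenbasis of $h$, the matrix $gh^N$ is the direct sum of a weighted cyclic permutation and a diagonal matrix. The eigenvalues of the cyclic block all have modulus $\kappa e^{-NT\bar\rho}$. The other eigenvalues have moduli $\kappa_je^{-NT\rho_j}$. Here $\kappa$ and the $\kappa_j$ are positive and independent of $N$.

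As $N\to\infty$, the rates of $gh^N\in\mathcal R(NT+T')$ therefore tend to the ordered list
$$
\rho_1,\dots,\rho_{a-1},\ \bar\rho,\dots,\bar\rho,\ \rho_{b+1},\dots,\rho_n .
$$
Fix $N$ so that the $k$th rate is within $2\varepsilon$ of (10).

Every member of $\mathcal B$ is a convex combination of signings. By the Lie product formula, $gh^N$ is a limit of transition matrices of signals over an interval of length $NT+T'$. Eigenvalues are continuous, so periodic repetition of a sufficiently good approximation gives $\gamma_k$ within $3\varepsilon$ of (10). This proves the claim.

Taking $(B,a,b)=(J_pC,\,p+1,\,k)$, with $C$ optimal in (6), approaches $\gamma_k^-$. Taking $(B,a,b)=(J_qC,\,k,\,q)$, with $C$ optimal in (7), approaches $\gamma_k^+$.

Finally, take two periodic signals. Concatenate one period of each, with their durations multiplied by $1-s$ and $s$, respectively. The $k$th rate of the resulting periodic signal is continuous in $s\in[0,1]$, so all intermediate values occur. Theorem 1 excludes values outside $[\gamma_k^-,\gamma_k^+]$. ∎

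**Corollary 1.** Under Assumption 1, let $q$ be the smallest positive gap index. The supremum of the neutralization rate over all signals is
$$
\max_{C\in\mathcal C}\frac1q\sum_{j=1}^q\lambda_j(\Delta-J_qC).
$$
If $q=n$, this is the mean degree.

*Proof:* Take $k=1$ in Theorem 2. When $q=n$, the sum equals $\operatorname{tr}\Delta$. ∎

**Remark 2.** On a tree, every symmetric signing has the form $DWD$ with $D$ a diagonal sign matrix. One may then take $C=W$ in (6) and (7).

For example, consider a star with $N\ge2$ leaves and unit strengths, so $n=N+1$. The index $N$ is a gap index exactly when $(c-1)(N-c)\ge N$ for some $c$, that is, when $N\ge6$. With five leaves, $\gamma_1^+=\gamma_n^-=5/3$, so all six rates can be made nearly equal. With six leaves, $\Delta-J_6W$ has eigenvalues $1,1,1,1,1,3,4$, so $\gamma_1^+=4/3$ and $\gamma_n^-=4$. Every fixed signing of either star has Laplacian eigenvalue $1$. Switching is therefore necessary to neutralize at a rate above $1$.

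## V. Comparison with Conventional Networks

Formulas (6) and (7) involve all symmetric signings. We now estimate them using only the unsigned network. The first lemma is a form of the normalized tensor-square argument of [18], which also underlies the comparisons in [8], [9].

**Lemma 8.** Let $M_0$ and $M$ be real symmetric matrices with the same diagonal, and suppose that $|M_{ij}|\le-(M_0)_{ij}$ for $i\ne j$. For every $r$ not exceeding their order,
$$
2\sum_{j=1}^r\lambda_j(M)\ge r\lambda_1(M_0)+\sum_{j=1}^r\lambda_j(M_0).
$$

*Proof:* Let $Q$ be the orthogonal projector onto the span of the first $r$ eigenvectors of $M$. Put $u_i=\sqrt{Q_{ii}}$ and $K_{ij}=Q_{ij}^2/(u_iu_j)$, with $K_{ij}=0$ if $u_iu_j=0$. Then $K_{ii}=u_i^2=Q_{ii}$ and $2|Q_{ij}|\le u_iu_j+K_{ij}$. Therefore
$$
2\operatorname{tr}(MQ)\ge u^{\rm T}M_0u+\operatorname{tr}(M_0K).
$$
The Schur product theorem gives $K\succeq0$, and $Q^2=Q$ gives $Ku=u$. On the support of $u$, the nonnegative matrix $K$ thus has a positive eigenvector with eigenvalue one, so $K\preceq I$. Since $\operatorname{tr}K=u^{\rm T}u=r$, the Rayleigh and Ky Fan principles give the result. ∎

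The second lemma controls the effect of the sign-unsymmetric cut. Subscripts $11$, $12$ and $22$ refer to the partition of a matrix after its first $m$ rows and columns.

**Lemma 9.** Let $0<m<n$ be a gap index with level $c$. For $C\in\mathcal B_s$, put $Y=\Delta_{11}+C_{11}$, $Z=\Delta_{22}-C_{22}$ and $\theta_j=\lambda_j(\Delta-J_mC)$. Then
$$
\theta_{m+j}\ge\lambda_j(Z)-c,\qquad j\in\mathcal I_{n-m}, \tag{11}
$$
$$
\theta_j\le\tfrac72\lambda_j(Y),\qquad j\in\mathcal I_m. \tag{12}
$$

*Proof:* By Lemma 2 and continuity, we may assume $H_m(c,C)\succ0$, so that (2) applies. Note that $c>d_m>0$. With $F=C_{12}$,
$$
H_m(\theta,C)=\begin{bmatrix}\theta I-Y&-F\\-F^{\rm T}&Z-\theta I\end{bmatrix},
\qquad
S:=\begin{bmatrix}Y&-F\\-F^{\rm T}&Z\end{bmatrix}\succeq0,
$$
where the last inequality follows from diagonal dominance.

For (11), let $\theta>\theta_{m+j}$ and $s=\theta/c>1$. The matrix
$$
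\begin{bmatrix}s(cI-Y)&-F\\-F^{\rm T}&s^{-1}(Z-cI)\end{bmatrix}
$$
is congruent to $H_m(c,C)$. Subtracting it from $H_m(\theta,C)$ gives
$$
H_m(\theta,C)\succeq\operatorname{diag}\left\{(s-1)Y,\ (1-s^{-1})\big(Z-(c+\theta)I\big)\right\}.
$$
By (2), the left side has at least $j$ negative eigenvalues. Since $Y\succeq0$, we obtain $\lambda_j(Z)<c+\theta$. Now let $\theta\downarrow\theta_{m+j}$.

For (12), we may suppose $\theta_j>0$. Let $0<\theta<\theta_j$ and $s=\theta/c<1$. The two matrices
$$
s\begin{bmatrix}s^2(cI-Y)&-sF\\-sF^{\rm T}&Z-cI\end{bmatrix},\qquad
(1-s)\begin{bmatrix}(1+s)^2Y&-(1+s)F\\-(1+s)F^{\rm T}&Z\end{bmatrix}
$$
are congruent to $H_m(c,C)$ and $S$, respectively. Subtracting both gives
$$
H_m(\theta,C)\succeq(1-s)\operatorname{diag}\left\{(1+s)\theta I-(2+3s+2s^2)Y,\ 0\right\}.
$$
By (2), the left side has at least $m-j+1$ negative eigenvalues. Hence
$$
\theta<\frac{2+3s+2s^2}{1+s}\,\lambda_j(Y)\le\frac72\lambda_j(Y).
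$$
Now let $\theta\uparrow\theta_j$. ∎

**Theorem 3.** Under Assumption 1, for $k\in\mathcal I_n$ put
$$
\bar\lambda_k=\frac1{k-p}\sum_{j=p+1}^k\lambda_j(\mathcal L),\qquad
\bar d_k=\frac1{q-k+1}\sum_{j=k}^qd_j .
$$
Then
$$
\tfrac14\bar\lambda_k\le\gamma_k^-\le\bar\lambda_k,\qquad\bar d_k\le\gamma_k^+\le7\bar d_k .
$$
If $p=0$, the constant $1/4$ can be replaced by $1/2$. If $q=n$, the constant $7$ can be replaced by $2$.

*Proof:* We begin with $\gamma_k^-$. If $p=0$, the choice $C=W$ gives the upper bound, and Lemma 8 with $M_0=\mathcal L$ gives the lower bound.

Suppose that $p>0$ has level $c$. Partition at $m=p$ and put $r=k-p$. Lemma 2, applied to $C=-W$ and $C=W$, gives $\mathcal L_{11}\preceq cI$ and $\mathcal L_{22}\succeq cI$. Taking $C=\operatorname{diag}\{0,W_{22}\}$ in (4) and using interlacing, we get
$$
r\gamma_k^-\le\sum_{j=1}^r\lambda_j(\mathcal L_{22})\le r\bar\lambda_k .
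$$

For the lower bound, let $x=(y,z)$, where $y\in\mathbb R^p$ and $z$ lies in the span of the first $j$ eigenvectors of $\mathcal L_{22}$. Since $\mathcal L\succeq0$, the triangle inequality gives
$$
\sqrt{x^{\rm T}\mathcal Lx}\le\sqrt c\,\|y\|+\sqrt{\lambda_j(\mathcal L_{22})}\,\|z\|\le\sqrt{c+\lambda_j(\mathcal L_{22})}\,\|x\| .
$$
Thus $\lambda_{p+j}(\mathcal L)\le c+\lambda_j(\mathcal L_{22})$. Let $C$ be optimal in (6). Using $c\le\lambda_1(\mathcal L_{22})$, then Lemma 8, then (11), we obtain
$$
r\bar\lambda_k\le r\lambda_1(\mathcal L_{22})+\sum_{j=1}^r\lambda_j(\mathcal L_{22})\le2\sum_{j=1}^r\lambda_j(Z)\le2r(\gamma_k^-+c).
$$
Lemma 2 gives $c\le\gamma_k^-$, so $\bar\lambda_k\le4\gamma_k^-$.

We turn to $\gamma_k^+$. Taking $(B,a,b)=(0,k,q)$ in (10) shows that $\bar d_k\le\gamma_k^+$. If $q=n$, then $\Delta-J_qC=\Delta+C\preceq2\Delta$, so $\gamma_k^+\le2\bar d_k$. Otherwise, partition at $m=q$. Then $Y\preceq2\Delta_{11}$, and (12) gives $\lambda_j(\Delta-J_qC)\le7d_j$ for $j\le q$. Averaging over $j=k,\dots,q$ completes the proof. ∎

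Finally, we find the largest factor by which signs can slow a given mode.

**Theorem 4.** Under Assumption 1, every signal satisfies
$$
\gamma_k\ge\frac1{2k}\sum_{j=1}^k\lambda_j(\mathcal L)\ge\frac{\lambda_k(\mathcal L)}{2k},\qquad k\in\mathcal I_n. \tag{13}
$$
For every $k\ge2$, the supremum of $\lambda_k(\mathcal L)/\gamma_k$, over all such networks with $n\ge k$ and all periodic signals, is exactly $2k$.

*Proof:* Lemma 3 with $m=0$ gives $\gamma_k\ge\beta_{0,k}$. Lemma 8 with $M_0=\mathcal L$ then gives (13).

For sharpness, take $k-1$ disjoint cycles of length $N\ge3$ with unit strengths, and add $\varepsilon>0$ to every off-diagonal entry of the strength matrix. All degrees are equal, so the only gap indices are $0$ and $n$. Let $C$ be the symmetric signing that is negative on exactly one edge of the first cycle.

A positive $N$-cycle has Laplacian eigenvalues $2-2\cos(2\pi j/N)$, $0\le j<N$. With one negative edge they become $2-2\cos((2j+1)\pi/N)$. Hence, as $\varepsilon\to0$,
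$$
\lambda_k(\mathcal L)\to2-2\cos\frac{2\pi}N,\qquad
\sum_{j=1}^k\lambda_j(\Delta-C)\to2\left(2-2\cos\frac\pi N\right).
$$
By (6),
$$
\liminf_{\varepsilon\to0}\frac{\lambda_k(\mathcal L)}{\gamma_k^-}\ge k\left(1+\cos\frac\pi N\right).
$$
Apply Theorem 2 and let $N\to\infty$. ∎

**Remark 3.** In this example, the growth of the factor with $k$ is caused by switching. For a fixed signing, the Laplacian tends to a block diagonal matrix as $\varepsilon\to0$. By (13) with $k=2$, each of its $k-1$ blocks has at most one eigenvalue with real part below $\frac14(2-2\cos(2\pi/N))$. Every fixed signing of this network therefore has $\gamma_k\ge(\frac14-o(1))\lambda_k(\mathcal L)$.

**Remark 4.** The constant $2k$ remains sharp when all signings must be symmetric. In the example, $\Delta$ is scalar, $n\ge3$, and every pair of nodes is joined. The matrices $E_{ij}+E_{ji}$ generate the Lie algebra of traceless matrices, because
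$$
[E_{il}+E_{li},\,E_{lj}+E_{jl}]=E_{ij}-E_{ji}
$$
for distinct $i,l,j$. By the Chow–Rashevskii theorem, a bracket-generating driftless system with controls in a neighborhood of zero reaches a neighborhood of its initial point in any positive time. Lemma 4 therefore holds with $\mathcal B_s$ in place of $\mathcal B$. Lemma 6 needs only its first case, and the rest of Section IV is unchanged.

## VI. Conclusions and Remarks

For fixed, symmetric and connected strengths, we have determined the range of each decay rate under arbitrary sign switching, up to the inclusion of its endpoints. The gap indices divide the rates into groups. Switching can average rates within a group, but cannot move a rate across the level between two groups. This gives the optimal neutralization rate and the sharp slowdown factor $2k$.

Several questions remain. We do not know the best constants in Theorem 3. If digon sign-symmetry is imposed, Theorem 1 still holds, but we have not determined the exact ranges for general $W$. The symmetry of $W$ is used in Lemma 3, and we have no counterpart of (6) and (7) for general directed strengths.

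## Appendix: Proof of Lemma 4

For $i\ne j$, put $U_{ij}(a)=I+aE_{ij}$. Variation of constants gives
$$
e^{-\tau(\Delta-bE_{ij})}=e^{-\tau\Delta}\,U_{ij}\!\left(b\int_0^\tau e^{(d_i-d_j)s}\,ds\right).
$$
Moving a positive diagonal matrix past $U_{ij}(a)$ only rescales $a$. Hence, for any fixed list of edges $(i_1,j_1),\dots,(i_l,j_l)$,
$$
e^{-T\Delta}U_{i_1j_1}(a_1)\cdots U_{i_lj_l}(a_l)\in\mathcal R(T) \tag{14}
$$
whenever $a_1,\dots,a_l$ are sufficiently small.

For distinct $i,r,j$,
$$
U_{ir}(a)U_{rj}(b)U_{ir}(-a)U_{rj}(-b)=U_{ij}(ab).
$$
Every small real number is a product of two small numbers, and the graph is connected. By induction on graph distance, (14) extends to every fixed list of pairs of distinct nodes.

Next, with $u=1+ab$, the product
$$
U_{ji}(-b/u)\,U_{ij}(a)\,U_{ji}(b)\,U_{ij}(-a/u)
$$
is diagonal, with entry $u$ at $i$, entry $u^{-1}$ at $j$, and ones elsewhere. By Gaussian elimination, every determinant-one matrix near $I$ is therefore a product of matrices $U_{ij}(a)$ along one fixed list of pairs, with parameters that tend to zero as the matrix tends to $I$. Together with (14), this proves $e^{-T\Delta}\in\mathcal O(T)$. ∎
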